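# Limits of maximum-entropy models with one ternary relation

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov logic networks are the maximum-entropy distributions with prescribed relational marginals. We ask which limits they can have as the domain grows, when the language has one symmetric, irreflexive ternary relation. Let $I\subset[0.99,1)$ be a compact interval and let $f:I\to(0,1)$ be bounded away from $0$ and $1$. We prove that $f$ is the limiting probability of a query, as a function of the marginal of a single quantifier-free formula, if and only if $f$ is the pointwise limit of a computable sequence of polynomials. Thus the limit can exist and be uncomputable, or be discontinuous at every rational marginal in $I$, while the optimal entropy is analytic. For the formulas we construct, and every marginal in $I$, no entropy-maximizing hypergraphon is a block model or has a computable law. Hence the stepfunction conjecture of Radin, Ren and Sadun does not extend to arbitrary formulas in a ternary relation, even for almost all marginals. The proof hides a graph in the ternary relation and shows that the entropy of this graph selects the limit.

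**Keywords** Markov logic network · Relational marginal problem · Hypergraphon · Maximum entropy · Computability

## 1 Introduction

A Markov logic network [MLN (Richardson & Domingos, 2006)] can be specified through its marginals. One prescribes the expected fraction of true groundings of some formulas, and takes the distribution of largest entropy with these expectations (Kuželka et al., 2018). The same specification makes sense on domains of every size, so one would like to know what it means on a very large domain.

Alvarado et al. (2022) posed this question and proposed a way to answer it. For symmetric binary relations, they replace the finite problem by entropy maximization over multi-relational graphons. If the maximizers are stepfunctions, as conjectured by Radin et al. (2014), inference in the limit becomes a finite-dimensional optimization. They leave open whether the problem is computable. They also ask for an extension to higher arity, which would give a principled way to learn the AHK models of Jaeger and Schulte (2020), and they expect one to exist for symmetric relations.

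We study the first case of this extension: one symmetric ternary relation, one quantifier-free formula $\alpha$ and one marginal $\theta$. On a domain of fixed size, the probability of a query is a computable function of $\theta$. Its limit, if there is one, is therefore the pointwise limit of a computable sequence of polynomials. Our main result, Theorem 2, says that this is the only restriction. On any compact subinterval of $[0.99,1)$, every such function that stays away from $0$ and $1$ occurs.

In particular, there are a fixed formula and a fixed query for which the limiting probability is always $0.1$ or $0.9$ on $[0.99,0.999]$, and no algorithm decides which from the rational number $\theta$. For the formulas we construct, no solution of the limiting variational problem is a block model or has a computable law.

It is known that extremal density constraints can force complicated graphons (Cooper et al., 2018; Grzesik et al., 2020). Recent forms of the stepfunction conjecture accordingly exclude extremal values, or a null set of values (Alvarado et al., 2024, 2026). Neither exclusion helps here. Our marginals fill an interval, the corresponding MLN weights are finite at the usual dense scale, and the result concerns the limit of the finite distributions themselves.

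The mechanism is a symmetry. Consider the formula saying that an even number of the four triples in $\{x,y,z,w\}$ belong to the relation. Its statistic does not change if we choose a pair and flip all triples containing it. When its marginal is large, a typical world is a noisy copy of the set of triples that span an odd number of edges of a *hidden graph*. The noise carries entropy of order $n^3$, and the hidden graph only entropy of order $n^2$. A soft constraint on the ternary relation therefore acts as an exact density constraint on the hidden graph. We prove that the hidden graph then maximizes its own entropy (Theorem 1). We arrange for this second maximization to solve the halting problem relative to the digits of $(2\theta-1)^{3/4}$.

The rest of the paper is arranged as follows. Section 2 gives the background. Section 3 introduces parity statistics and hidden graphs. Section 4 states the second maximum-entropy principle. Section 5 describes what can be forced in a hidden graph, and Section 6 proves the main theorem. Section 7 contains the three longest proofs. Section 8 discusses related work and the origin of our tools, and Section 9 concludes.

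## 2 Background

### 2.1 Basic notation

We write $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. Logarithms are natural. The entropy of a random sign with mean $u\in[-1,1]$ is
$$\eta(u)=-\tfrac{1+u}2\log\tfrac{1+u}2-\tfrac{1-u}2\log\tfrac{1-u}2 .$$
For $d\in\{0,1\}^{\mathbb N}$ we put $\operatorname{val}(d)=\sum_i 2^{-i}d(i)$. The average of a function $B$ on $[n]^3$ is $\langle B\rangle$. Throughout, $N=n^3/6$.

### 2.2 The relational marginal problem

The language has one ternary predicate $R$. It is symmetric, and false on tuples with a repeated entry. A possible world on $[n]$ is thus a 3-uniform hypergraph. We identify it with the function $h:[n]^3\to\{\pm1\}$ that equals $-1$ exactly where $R$ holds.

A *formula* is quantifier-free and has no constants and no equality symbol. We denote by $Q(\alpha,h)$ the fraction of all groundings of $\alpha$, injective or not, that are true in $h$.

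**Definition 1** Let $P_n^{\alpha,\theta}$ be the distribution on worlds over $[n]$ that has maximum entropy subject to $\mathbb E\,Q(\alpha,h)=\theta$, when this constraint is feasible. For $w\in\mathbb R$, let $p_n^{\alpha,w}$ be the MLN
$$p_n^{\alpha,w}(h)\propto\exp\big(w\,n^3\,Q(\alpha,h)\big).$$

The factor $n^3$ is the scale of dense exponential random graph models (Chatterjee & Diaconis, 2013), at which changing one triple changes the exponent by a bounded amount. If $p_n^{\alpha,w}$ has marginal $\theta$, then it equals $P_n^{\alpha,\theta}$, by nonnegativity of relative entropy.

A *query* is a formula $\gamma(x_1,\dots,x_k)$, and $P(\gamma)$ is the probability of $\gamma(1,\dots,k)$. A sequence of distributions *converges* if the probability of every query converges.

### 2.3 Graphons

We use graphons in signed form. A *kernel* is a symmetric measurable function $S:[0,1]^2\to[-1,1]$, corresponding to the graphon $(1-S)/2$. For a simple graph $E$ with $|E|$ edges, put
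$$t(E,S)=\int\prod_{ab\in E}S(x_a,x_b)\,dx,\qquad \operatorname{Ent}(S)=\int\eta(S).$$

A *sign matrix* is a symmetric matrix $s$ with entries $\pm1$ and diagonal entries $1$. A finite sign matrix is also regarded as a step kernel. To sample a sign matrix from $S$, take independent uniform variables $U_i$ and $U_{ij}=U_{ji}$ in $[0,1]$, and for $i\ne j$ set $s_{ij}=1$ iff $U_{ij}\le(1+S(U_i,U_j))/2$.

We use three known facts.

- **(G1)** Kernels form a compact space in the cut distance, on which each $t(E,\cdot)$ is continuous (Lovász, 2012) and $\operatorname{Ent}$ is upper semicontinuous (Chatterjee & Varadhan, 2011).
- **(G2)** If $s$ is a uniform $n\times n$ sign matrix and $\mathcal F$ is a nonempty closed set of kernels, then (Chatterjee & Varadhan, 2011)
$$\log\mathbb P(s\in\mathcal F)\le-\tbinom n2\big(\log2-\max_{\mathcal F}\operatorname{Ent}\big)+o(n^2).$$
- **(G3)** An exchangeable random sign matrix on $\mathbb N$ whose restrictions to disjoint vertex sets are independent has the law of the sample from some kernel (Lovász & Szegedy, 2006).

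### 2.4 Hypergraphons and block models

A *hypergraphon* is a measurable function $A(u_1,u_2,u_3,u_{12},u_{13},u_{23})$ from $[0,1]^6$ to $[-1,1]$ that is invariant under permutations of the three indices (Elek & Szegedy, 2012). It defines a random world on $\mathbb N$: given the variables $U_i$ and $U_{ij}$, the signs $h(i,j,k)$, $i<j<k$, are independent with means $A(U_i,U_j,U_k,U_{ij},U_{ik},U_{jk})$. These laws are the ergodic AHK models for our language.

Let $Q(\alpha,A)$ be the probability of the query $\alpha$ under this law, and let $\operatorname{Ent}(A)=\int\eta(A)$. This is the limiting entropy per triple (Ackerman et al., 2018). The ternary version of the variational problem of Alvarado et al. (2022) is
$$\text{maximize }\operatorname{Ent}(A)\quad\text{subject to}\quad Q(\alpha,A)=\theta.\tag{1}$$

**Definition 2** A hypergraphon is a *block model* if it depends on $u_1,u_2,u_3$ only through their classes in a finite partition of $[0,1]$. Its dependence on $u_{12},u_{13},u_{23}$ is unrestricted.

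Every stepfunction is a block model in this sense.

### 2.5 Computability

**Definition 3** A real function on an interval is *limit computable* if it is the pointwise limit of a computable sequence of polynomials with rational coefficients.

By the effective Weierstrass theorem, one may use any uniformly computable sequence of continuous functions on $[0,1]$ instead of polynomials.

Fix a standard enumeration $T_1,T_2,\dots$ of oracle machines without input. The *jump* of $d\in\{0,1\}^{\mathbb N}$ is the sequence $d'$ with $d'(i)=1$ iff $T_i$ halts with oracle $d$. A set of tuples of binary sequences is *effectively closed* if some oracle machine halts exactly on the tuples outside it.

## 3 Parity statistics and hidden graphs

### 3.1 Parity statistics

Let $F$ be a finite 3-uniform hypergraph with $|F|$ triples. For symmetric $B:[n]^3\to[-1,1]$, let $t(F,B)$ be the average of $\prod_{abc\in F}B(x_a,x_b,x_c)$ over all maps $x:V(F)\to[n]$. For a hypergraphon $A$, let $t(F,A)=\mathbb E\prod_{e\in F}h(e)$, where $h$ is sampled from $A$. Every query probability is a linear combination of the numbers $t(F,A)$, so they determine the law of $A$.

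**Definition 4** A *parity statistic* is a rational linear combination of the functions $t(F,\cdot)$. We write $\nu=t(F,\cdot)$ when $F$ is one triple, and $\tau=t(F,\cdot)$ when $F$ is the *tetrahedron*, which consists of all four triples on four vertices.

Parity statistics are closed under products, by taking disjoint unions. The next lemma turns any of them into a single formula.

**Lemma 1** *For every parity statistic $\Lambda$ there are a formula $\alpha$, an integer $j\ge1$ and a rational $c>0$ such that, on all worlds and all hypergraphons,*
$$2Q(\alpha,\cdot)-1=\tau+c\,(1-\tau^2)^j\Lambda .$$

*Proof* Let $\pi_F$ say that an even number of the atoms $R(x_a,x_b,x_c)$, $abc\in F$, are true. For empty $F$ take a tautology. Then $2Q(\pi_F,\cdot)-1=t(F,\cdot)$. Write $\pi$ for this formula when $F$ is the tetrahedron.

Choose a positive integer $M$ for which $M\Lambda$ has even integer coefficients. After adding pairs of terms that cancel, we have $M\Lambda=\sum_{i\in\{0,1\}^j}\pm t(F_i,\cdot)$ for some $j\ge1$.

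All subformulas below have disjoint sets of variables, so their truth values are independent. Take $j$ pairs of copies of $\pi$. Let $\mathcal E$ be the event that exactly one copy in each pair is true. It has probability $((1-\tau^2)/2)^j$, and given $\mathcal E$ the first members of the pairs spell a uniform index $i\in\{0,1\}^j$. On $\mathcal E$, let $\alpha$ agree with $\pi_{F_i}$ or its negation, according to the sign of the $i$-th term. Off $\mathcal E$, let $\alpha$ agree with the first copy of $\pi$. That copy has conditional probability $1/2$ given $\mathcal E$, so
$$2Q(\alpha,\cdot)-1=\tau+\Big(\frac{1-\tau^2}2\Big)^j2^{-j}M\Lambda .\qquad\square$$

### 3.2 Hidden graphs

A sign matrix $s$ defines the world $\delta s(x,y,z)=s_{xy}s_{xz}s_{yz}$. Two sign matrices define the same world iff they differ by a *switching* $s_{xy}\mapsto\sigma_x\sigma_ys_{xy}$, where $\sigma_x=\pm1$. Switching of kernels is defined in the same way.

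**Definition 5** For $\rho\in(0,1)$ and a kernel $S$, let $A_{\rho,S}$ be the hypergraphon $\rho\,s_{12}s_{13}s_{23}$, with $s_{ij}$ defined from $S$ as in Section 2.3.

To sample from $A_{\rho,S}$, we sample $s$ from $S$ and flip each triple of $\delta s$ independently with probability $(1-\rho)/2$.

Let $\partial F$ be the graph of the pairs that lie in an odd number of triples of $F$. Then
$$t(F,A_{\rho,S})=\rho^{|F|}\,t(\partial F,S),\qquad t(F,\rho\,\delta s)=\rho^{|F|}\,t(\partial F,s).\tag{2}$$
For a parity statistic $\Lambda$ we write $\Lambda_\rho(S)=\Lambda(A_{\rho,S})$. By (2), this is a polynomial in $\rho$, it is continuous in $S$, and $\Lambda(\rho\,\delta s)=\Lambda_\rho(s)$.

A simple graph is *even* if all its degrees are even. Each $\partial F$ is even. Conversely, let $\operatorname{cone}E$ be obtained by adding one new vertex, the same for all edges, to every edge of $E$. If $E$ is even, then $\partial(\operatorname{cone}E)=E$. An *even polynomial* is a rational linear combination of the densities $t(E,\cdot)$ of even graphs. Even polynomials are closed under products and invariant under switching.

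### 3.3 The tetrahedron model

Let $\varphi_\beta(u)=\beta u^4+\eta(u)$, and let $\psi_\beta$ be its maximum on $[-1,1]$.

**Lemma 2** *For $\beta>\log2$, the function $\varphi_\beta$ has exactly two maximizers $\pm\rho(\beta)$, and $4\beta\rho^3=\operatorname{artanh}\rho$. The map $\beta\mapsto\rho(\beta)$ is an increasing homeomorphism onto an interval $(\rho_0,1)$, and*
$$\theta_0:=(1+\rho_0^4)/2<0.99 .$$
*For $\beta$ in a compact subset of $(\log 2,\infty)$, there is one constant $c'>0$ such that $\varphi_\beta(u)\le\psi_\beta-c'(|u|-\rho(\beta))^2$ for all $u$.*

*Proof* On $(0,1)$ we have $\varphi_\beta'(u)=u^3(4\beta-G(u))$, where
$$G(u)=\frac{\operatorname{artanh}u}{u^3}=\sum_{k\ge0}\frac{u^{2k-2}}{2k+1}.$$
This function is strictly convex and tends to infinity at both ends. Since $\varphi_\beta(1)>\varphi_\beta(0)$, the equation $G=4\beta$ has two simple roots. Thus $\varphi_\beta$ decreases, increases and decreases again. The larger root is the unique maximizer on $[0,1]$, and $\varphi_\beta''<0$ there. It is given by the inverse of the increasing branch of $G$, and the quadratic bound follows by compactness. Finally, $G(0.9)<2.1<4\log2<2.9<G(0.98^{1/4})$, so $\rho_0^4<0.98$. $\square$

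For $B:[n]^3\to\mathbb R$ define
$$\|B\|=\max\big|\langle B(x,y,z)\,f_1(y,z)f_2(x,z)f_3(x,y)\rangle\big|,$$
where the maximum is over $f_1,f_2,f_3:[n]^2\to[-1,1]$. It is attained at functions with values $\pm1$. We have $\|B\|\le\langle|B|\rangle$ and $\|B\,\delta s\|=\|B\|$. For symmetric $B,B'$ with values in $[-1,1]$,
$$|t(F,B)-t(F,B')|\le|F|\,\|B-B'\|.\tag{3}$$
To see this, replace $B$ by $B'$ one triple at a time, and note that every other triple of $F$ misses a vertex of the triple being replaced.

The *tetrahedron model* is the distribution $\mathbb P^0_\beta(h)\propto\exp(N\beta\tau(h))$. Its typical worlds are noisy copies of some $\delta s$, with a polynomial error bound.

**Lemma 3** *Let $J\subset(\log2,\infty)$ be compact. There is $C$ such that, for all $\beta\in J$, all $n$ and all $x\ge0$,*
$$\mathbb P^0_\beta\Big(\min_s\|h-\rho(\beta)\,\delta s\|>C(\sqrt x+n^{-1/6})\Big)\le e^{-Nx}.$$

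The proof is in Section 7.1.

## 4 A second principle of maximum entropy

Given a parity statistic $\Lambda$, define
$$Z_\rho=\{S:\Lambda_\rho(S)=0\},$$
and let $Z^*_\rho$ be the set of maximizers of $\operatorname{Ent}$ on $Z_\rho$. By (G1), $Z_\rho^*$ is nonempty and compact whenever $Z_\rho$ is nonempty.

**Theorem 1** *Let $\Lambda$ be a parity statistic such that $Z_\rho\neq\emptyset$ for every $\rho\in(\rho_0,1)$. Let $\alpha$ be the formula that Lemma 1 gives for $-\Lambda^8$. Let $\theta\in(\theta_0,1)$, and put*
$$\rho=(2\theta-1)^{1/4},\qquad w=\frac{\operatorname{artanh}\rho}{12\rho^3}.\tag{4}$$

*(a) The optimal value of (1) is $\eta(\rho)$. Every solution satisfies $|A|=\rho$ almost everywhere. The laws of the solutions are exactly those of $A_{\rho,S}$ with $S\in Z_\rho$.*

*(b) $P_n^{\alpha,\theta}$ exists for all large $n$. Every subsequential limit of $P_n^{\alpha,\theta}$ or of $p_n^{\alpha,w}$ is a mixture of the laws of $A_{\rho,S}$ with $S\in Z_\rho^*$. If all kernels in $Z^*_\rho$ have the same even densities, both sequences converge to the corresponding law.*

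We prove (a) here and (b) in Section 7.2. In both proofs we write
$$2Q(\alpha,\cdot)-1=\tau-\Psi,\qquad\Psi=c(1-\tau^2)^j\Lambda^8\ge0 .$$

*Proof of (a)* Let $\beta=3w$, so that $\rho(\beta)=\rho$. The inequality of arithmetic and geometric means gives $\tau(A)\le\int A^4$. If $A$ is feasible, then $\tau(A)=\rho^4+\Psi(A)$, and
$$\operatorname{Ent}(A)\le\psi_\beta-\beta\int A^4\le\psi_\beta-\beta\tau(A)=\eta(\rho)-\beta\Psi(A).$$
For $S\in Z_\rho$, the hypergraphon $A_{\rho,S}$ is feasible and has entropy $\eta(\rho)$. So this is the optimal value, and every solution has $|A|=\rho$ almost everywhere, $\Psi(A)=0$ and $\tau(A)=\rho^4$. Since $\rho<1$, also $\Lambda(A)=0$.

Let $A$ be a solution, and let $g(i,j,k)$ be the sign of $A(U_i,U_j,U_k,U_{ij},U_{ik},U_{jk})$, with $g=1$ on tuples with a repeated entry. Since $\tau(A)=\rho^4$, the product of $g$ over each tetrahedron is almost surely $1$. Hence $g=\delta s$ for
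$$s_{ij}=\sigma_i\sigma_j\,g(1,i,j),$$
where the $\sigma_i$ are new independent uniform signs. Given $g$, the restriction of $s$ to a finite set $V$ is uniform among the sign matrices that define $g|_V$, and the restrictions to disjoint sets are independent. Now $g$ is exchangeable and has independent restrictions to disjoint sets, so the same holds for $s$. By (G3), $s$ has the law of the sample from a kernel $S$. Therefore $t(F,A)=\rho^{|F|}t(\partial F,S)$ for all $F$. So $A$ has the law of $A_{\rho,S}$, and $S\in Z_\rho$. $\square$

**Example 1** Take $\Lambda=0$, so that $\alpha$ has the same statistic as the four-variable formula $\pi$. For $\theta\in(\theta_0,1)$, every kernel $S$ gives a solution of (1). The finite distributions converge to just one of these laws, the one with $S=0$. So in arity three, problem (1) does not by itself identify the limit.

## 5 Forcing a computation in the hidden graph

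Parity statistics see only the even densities of the hidden graph. The next lemma shows that these suffice to impose any effectively closed condition on five binary sequences, and to make the entropy depend on just one of them.

A *rooted even polynomial* is a rational linear combination of functions $x\mapsto t_x(E,S)$, where $E$ is even and one of its vertices is fixed at $x$ instead of being integrated.

**Lemma 4** *There are a rational $\kappa>0$, constants $a_0$ and $a_1>0$, and even polynomials $V_1,\dots,V_5$ with the following property. For every effectively closed set $\mathcal P$ of tuples $\xi=(\xi_1,\dots,\xi_5)$ of binary sequences, there are an even polynomial $\Phi$ and a map $S\mapsto\xi(S)$ from the zero set of $\Phi$ onto $\mathcal P$ such that:*

*(a) If $\Phi(S)=0$, then $t(K_3,S)=\kappa$ and $V_k(S)=\operatorname{val}(\xi_k(S))$ for $k\in[5]$.*

*(b) For each $\xi\in\mathcal P$, the maximum of $\operatorname{Ent}$ over the zeros $S$ with $\xi(S)=\xi$ is attained and equals $a_0-a_1\operatorname{val}(\xi_2)$. All kernels attaining it have the same even densities.*

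*(c) There is a rooted even polynomial that, at every zero of $\Phi$, takes each of the values $2^{-i}$, $i\in\mathbb N$, on a set of positive measure.*

The proof is in Section 7.3. It will matter that $\kappa$ and the $V_k$ do not depend on $\mathcal P$.

## 6 The possible limits of a ternary maximum-entropy model

**Theorem 2** *Let $I\subset(\theta_0,1)$ be a compact interval, let $\lambda>0$, and let $f:I\to[\lambda,1-\lambda]$. The following are equivalent.*

*(i) $f$ is limit computable.*

*(ii) There are a formula $\alpha$ and a query $\gamma$ such that $\lim_nP_n^{\alpha,\theta}(\gamma)=f(\theta)$ for every $\theta\in I$.*

*When they hold, $\alpha$ can be chosen so that the following also hold for every $\theta\in I$, with $\rho$ and $w$ as in (4).*

*(a) $P_n^{\alpha,\theta}$ and $p_n^{\alpha,w}$ converge to the same law, which is the law of a solution of (1).*

*(b) The optimal value of (1) is $\eta(\rho)$, and every solution has $|A|=\rho<1$ almost everywhere.*

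*(c) No solution of (1) has the law of a block model.*

*(d) Under every solution of (1), some query has an uncomputable probability.*

*Proof that (ii) implies (i)* Fix $n$. Let $k(h)$ be the number of true groundings of $\alpha$ in $h$, minus its minimum over all worlds, and let $k^*=\max k$. The distributions $P_n^{\alpha,\theta}$ are those proportional to $x^{k(h)}(1-x)^{k^*-k(h)}$, for $x\in[0,1]$. The marginal and the probability of $\gamma$ are rational functions of $x$ without poles on $[0,1]$, and they can be computed from $n$. The marginal is strictly increasing in $x$ unless $k^*=0$, in which case both are constant. So $\theta\mapsto P_n^{\alpha,\theta}(\gamma)$, extended by constants outside the feasible interval, is continuous and computable uniformly in $n$. These functions converge to $f$ on $I$.

*Proof that (i) implies (ii) and (a)–(d)*

**Step 1: from even polynomials to parity statistics.** Let $\Theta=\sum_Ec_E\,t(E,\cdot)$ be an even polynomial. Choose $j_E\in\{0,1,2,3\}$ so that $4$ divides $|E|+j_E$. Choose an integer $\ell=\ell(\Theta)$ with $4\ell\ge|E|+j_E$ for all $E$ that occur, and put
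$$\widehat\Theta=\sum_Ec_E\;t(\operatorname{cone}E,\cdot)\,(\nu/\kappa)^{j_E}\,\tau^{\ell-(|E|+j_E)/4}.$$
By (2), $\nu_\rho(S)=\rho\,t(K_3,S)$ and $\tau_\rho(S)=\rho^4$. Since $j_E$ and $|E|$ have the same parity,
$$\widehat\Theta_\rho(S)=\rho^{4\ell}\,\Theta(\epsilon S)\qquad\text{whenever }t(K_3,S)=\epsilon\kappa,\ \epsilon=\pm1.\tag{5}$$

**Step 2: the formula.** Let $\Gamma$ be an oracle machine with inputs in $\mathbb N$ and outputs in $\{0,1\}^2$. We choose it in Step 4. Let $\mathcal P$ consist of the tuples $\xi$ such that, for every $i$:

1. if $T_i$ halts with oracle $\xi_1$ and output $r$, then $\xi_2(i)=1$ and $\xi_3(i)\equiv r\pmod 2$;
2. $\xi_3(i)\le\xi_2(i)$;
3. if $\Gamma$ halts on input $i$ with oracle $(\xi_1,\xi_2)$, then its output is $(\xi_4(i),\xi_5(i))$.

A violation is detected in finite time, so $\mathcal P$ is effectively closed. Every member has $\xi_2\ge\xi_1'$ coordinatewise. For every $d$ there is a member with $\xi_1=d$ and $\xi_2=d'$. It is unique if $\Gamma$ halts on all inputs with oracle $(d,d')$.

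Take $\Phi$ from Lemma 4 and set
$$\Lambda=(\nu^4-\kappa^4\tau)^2+\widehat\Phi^{\,2}+\big(\nu\widehat V_1-\kappa\,\tau^{\ell(V_1)+1}\big)^2 .$$
By (5), $\Lambda_\rho(S)=0$ iff, for some sign $\epsilon$,
$$t(K_3,S)=\epsilon\kappa,\qquad\Phi(\epsilon S)=0,\qquad\epsilon V_1(\epsilon S)=\rho^3 .$$
Since $V_1\ge0$ on the zeros of $\Phi$, the sign must be $+1$. Hence
$$Z_\rho=\{S:\Phi(S)=0,\ \operatorname{val}(\xi_1(S))=\rho^3\}.$$
This set is nonempty for every $\rho\in(0,1)$. Let $\alpha$ be the formula of Theorem 1. Then (b) holds.

**Step 3: the selected solution.** By Lemma 4(b), maximizing the entropy on $Z_\rho$ amounts to minimizing $\operatorname{val}(\xi_2)$ subject to $\operatorname{val}(\xi_1)=\rho^3$. For fixed $\xi_1=d$, the minimum is attained only at $\xi_2=d'$. The number $\rho^3$ has at most two binary expansions. Distinct sequences have distinct jumps. Every jump has infinitely many zeros and ones, so distinct jumps have distinct values. The minimization therefore determines $(\xi_1,\xi_2)=(d,d')$ uniquely.

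Say that $\Gamma$ *returns $z$ at $\theta$* if, for each $d$ with $\operatorname{val}(d)=\rho^3$, it halts on all inputs with oracle $(d,d')$, and its two output sequences satisfy $\operatorname{val}(\xi_4)-\operatorname{val}(\xi_5)=z$. In that case the whole tuple $\xi$ is determined. By Lemma 4(b), all kernels in $Z_\rho^*$ then have the same even densities, and Theorem 1 gives (a) at $\theta$.

Let $\gamma_0$ be the formula that Lemma 1 gives for $\widehat\Theta$, where $\Theta=V_4-V_5$. If $\Gamma$ returns $z$ at $\theta$, then by (5)
$$\lim_nP_n^{\alpha,\theta}(\gamma_0)=\theta+b(\theta)z,\qquad b(\theta)=\tfrac c2\big(1-(2\theta-1)^2\big)^j(2\theta-1)^\ell>0 .\tag{6}$$
Here $c,j,\ell$ are the constants attached to $\Theta$. Neither $\gamma_0$ nor $b$ depends on $\Gamma$. Applying (6) to machines that always return $1$ or $-1$ shows that $\theta\pm b(\theta)\in[0,1]$.

**Step 4: the query and the machine.** Take $L$ copies of $\gamma_0$ and $L$ copies of $\pi$, all on disjoint variables. Let $\gamma$ say that more copies of $\gamma_0$ than of $\pi$ are true. Under the limit law these copies are independent, and $\pi$ has probability $\theta$. So, if $\Gamma$ returns $z$ at $\theta$, the limiting probability of $\gamma$ is
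$$H(\theta,z)=\mathbb P\big(\mathrm{Bin}(L,\theta+b(\theta)z)>\mathrm{Bin}(L,\theta)\big),$$
with independent binomial variables. This is a rational polynomial, strictly increasing in $z\in[-1,1]$. Since $b$ is bounded below on $I$, Chebyshev's inequality gives an $L$ with $H(\theta,-1)<\lambda$ and $H(\theta,1)>1-\lambda$ on $I$. Let $z(\theta)$ be the unique solution of $H(\theta,z)=f(\theta)$.

It remains to find one machine $\Gamma$ that returns $z(\theta)$ at every $\theta\in I$. Let $f_k\to f$ be a computable sequence of polynomials. From $d$ we can compute $\theta=(1+\operatorname{val}(d)^{4/3})/2$, and hence rationals $r_k$ with $|r_k-f_k(\theta)|\le1/k$. For given $k$ and rational $\varepsilon>0$, the jump $d'$ decides whether some $l>k$ has $|r_l-r_k|>\varepsilon$. Searching for a $k$ with no such $l$ gives $f(\theta)$ to within $\varepsilon$. By strict monotonicity of $H$, we can then approximate $z(\theta)$ to any precision.

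From these approximations we compute digits $\zeta_i\in\{-1,0,1\}$ with $z(\theta)=\sum_i\zeta_i2^{-i}$. This is possible because the intervals $[-1,0]$, $[-\frac12,\frac12]$ and $[0,1]$ overlap, so each digit can be chosen from an approximation of the remainder. On input $i$, let $\Gamma$ output two bits whose difference is $\zeta_i$. This proves (ii) and (a).

**Step 5: all solutions.** Let $A$ have the law of a solution of (1). By Theorem 1(a), this is the law of $A_{\rho,S}$ for some zero $S$ of $\Phi$.

Let $\sum_Ec_E\,t_x(E,S)$ be the rooted polynomial of Lemma 4(c). Put
$$g_A(x)=\sum_Ec_E\,\rho^{-|E|}\,t_x(\operatorname{cone}E,A),$$
where $t_x$ means that we condition on the vertex variable of the root being $x$. The moments of $g_A$ are linear combinations of numbers $t(F,A)$, where $F$ consists of cones glued at their roots. They therefore depend only on the law of $A$. Since $g_A$ is bounded, it has the same distribution as $g_{A_{\rho,S}}(x)=\sum_Ec_E\,t_x(E,S)$. This distribution has infinitely many atoms. For a block model, $g_A$ takes finitely many values. This proves (c).

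Suppose that every query had a computable probability under $A$. Then $\tau(A)=\rho^4$ and $\widehat V_3(A)=\rho^{4\ell(V_3)}\operatorname{val}(\xi_3(S))$ would be computable. Every binary expansion of a computable real is computable, so $\xi_3=\xi_3(S)$ would be computable. By the recursion theorem, some $T_i$ ignores its oracle and outputs $1-\xi_3(i)$. This contradicts condition 1 and proves (d). $\square$

**Corollary 1** *Let $I=[0.99,0.999]$. Each of the following holds for some formula $\alpha$ and query $\gamma$ that also satisfy (a)–(d) of Theorem 2. Here $f(\theta)=\lim_nP_n^{\alpha,\theta}(\gamma)$.*

1. *$f(\theta)$ is an uncomputable real for every $\theta\in I$.*
2. *$f$ takes only the values $0.1$ and $0.9$ on $I$, and no algorithm decides which from a rational $\theta\in I$.*
3. *$f$ is discontinuous at every rational point of $I$.*

*Proof* For 1, take the constant $\frac14+\frac12\sum2^{-e}$, where the sum is over the Turing machines $e$ that halt. It is the limit of the sums over the machines $e\le k$ that halt within $k$ steps.

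For 2, let $f=0.9$ at the points $0.99+10^{-3}/e$ for which machine $e$ halts, and $f=0.1$ elsewhere. At stage $k$, add to $0.1$ the maximum of the tent functions of height $0.8$ and half-width $10^{-3}/k$, centred at those points for which $e\le k$ halts within $k$ steps. These functions converge pointwise to $f$.

For 3, let $f(p/q)=\frac12+\frac1{4q}$ for fractions in lowest terms, and $f=\frac12$ at irrational points. At stage $k$, add to $\frac12$ the maximum of the tents of height $1/(4q)$ and half-width $1/k$ at the fractions with $q\le k$. $\square$

**Remark 1** In all three cases the optimal entropy is the same analytic function $\eta((2\theta-1)^{1/4})$. It gives no sign of the discontinuities of the limit.

## 7 Technical results and proofs

### 7.1 Proof of Lemma 3

Write $\rho=\rho(\beta)$ and $\varepsilon=n^{-1/3}$. All constants depend only on $J$.

*A partition of the worlds.* Let $\mathcal D$ be the set of products $f_1(y,z)f_2(x,z)f_3(x,y)$ with $\pm1$-valued factors. It has at most $2^{3n^2}$ elements. Given a world $h$, start from $B_0=0$. While $\|h-B_k\|>\varepsilon$, choose $D\in\mathcal D$ with $\langle(h-B_k)D\rangle>\varepsilon$ and set $B_{k+1}=B_k+\varepsilon D$. Each step lowers $\langle(h-B_k)^2\rangle$ by more than $\varepsilon^2$, so there are at most $\varepsilon^{-2}$ steps. Group the worlds by their final $B_k$. This gives $\exp(O(n^2\varepsilon^{-2}))=\exp(O(N\varepsilon))$ classes, each of diameter at most $2\varepsilon$.

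*The weight of a class.* Let $B$ be the average of the worlds in a class. Then $\|h-B\|\le2\varepsilon$ throughout the class. By subadditivity of entropy, the class has at most $\exp(N\langle\eta(B)\rangle)$ members. Define its *deficit* by
$$r=\psi_\beta-\langle\eta(B)\rangle-\beta\tau(B)=\big\langle\psi_\beta-\varphi_\beta(B)\big\rangle+\beta\big(\langle B^4\rangle-\tau(B)\big).\tag{7}$$
Both terms on the right are nonnegative, and $r$ is bounded. By (3), the sum of $e^{N\beta\tau(h)}$ over the class is at most $\exp(N(\psi_\beta-r+8\beta\varepsilon))$.

Apply the Gibbs variational inequality to the distribution with independent triples of mean $\rho$. It shows that the sum over all worlds is at least $\exp(N(\psi_\beta-O(1/n)))$. Hence, for a suitable $C_1$, the classes with $r>x+C_1\varepsilon$ have total probability at most $e^{-Nx}$.

*Classes of small deficit.* Let $g$ be the sign of $B$, taken to be $1$ where $B=0$. This is a world. By Lemma 2 and the first term of (7),
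$$\langle|B-\rho g|\rangle=O(\sqrt r).$$
It follows that $\langle B^4\rangle=\rho^4+O(\sqrt r)$ and $\tau(B)=\rho^4\tau(g)+O(\sqrt r)$. The second term of (7) now gives $\tau(g)\ge1-O(\sqrt r)$.

For $v\in[n]$, let $s^v_{yz}=g(v,y,z)$. This is a sign matrix, and $\tau(g)$ is the average over $v$ of
$$\langle g\,\delta s^v\rangle=1-\langle|g-\delta s^v|\rangle .$$
So $\langle|g-\delta s^v|\rangle=O(\sqrt r)$ for some $v$. Every $h$ in the class therefore satisfies $\|h-\rho\,\delta s^v\|\le2\varepsilon+O(\sqrt r)$. For $r\le x+C_1\varepsilon$, this is $O(\sqrt x+n^{-1/6})$. $\square$

### 7.2 Proof of Theorem 1(b)

Let $J\subset(\log2,\infty)$ be a compact interval with $3w$ in its interior. In this proof $\beta$ ranges over $J$, while $\rho$ without an argument keeps the value (4). Constants depend only on $J$, $\Lambda$ and $\alpha$.

Write $\mathbb P_\beta=p_n^{\alpha,\beta/3}$. Then
$$\mathbb P_\beta(h)=\mathbb P^0_\beta(h)\,e^{-N\beta\Psi(h)}/\Xi_\beta,\qquad\Xi_\beta=\mathbb E^0_\beta\,e^{-N\beta\Psi(h)}.$$
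In particular, $\mathbb P_\beta\le\mathbb P^0_\beta/\Xi_\beta$.

**Step 1: the hidden graph.** Under either measure, given $h$, choose $s$ uniformly among the sign matrices that minimize $\|h-\rho(\beta)\delta s\|$. Put $g=h\,\delta s$.

For every sign matrix $s'$ we have $\tau(h\,\delta s')=\tau(h)$, because each pair of a tetrahedron lies in two triples. The norm is also invariant under multiplication by $\delta s'$. So under $\mathbb P^0_\beta$ the law of $(h,s)$ is invariant under $(h,s)\mapsto(h\,\delta s',ss')$, where $ss'$ is the entrywise product. This map fixes $g$. Therefore, under $\mathbb P^0_\beta$, the matrix $s$ is uniform and independent of $g$.

**Step 2: a lower bound on $\Xi_\beta$.** We claim that, for every kernel $S$,
$$\log\Xi_\beta\ge-\tbinom n2\big(\log2-\operatorname{Ent}(S)\big)-CN\big(\Lambda_{\rho(\beta)}(S)^8+n^{-4/3}\big).\tag{8}$$

By Lemma 3, with $\mathbb P^0_\beta$-probability at least $1/2$ we have $\|g-\rho(\beta)\|=O(n^{-1/6})$. On this event, (3) gives $\Lambda(h)=\Lambda_{\rho(\beta)}(s)+O(n^{-1/6})$. Since $\Psi\le c\Lambda^8$, Step 1 yields
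$$\Xi_\beta\ge\tfrac12\,\mathbb E\exp\Big(-C'N\big(\Lambda_{\rho(\beta)}(s)^8+n^{-4/3}\big)\Big),$$
where $s$ is uniform. We apply the Gibbs variational inequality with the law of a matrix $\tilde s$ sampled from $S$.

Conditioning on the vertex variables shows that $\tilde s$ has entropy at least $\binom n2\operatorname{Ent}(S)$. The variable $\Lambda_{\rho(\beta)}(\tilde s)$ has mean $\Lambda_{\rho(\beta)}(S)+O(1/n)$. It is a function of the $n$ independent vectors $(U_i,(U_{ik})_{k<i})$, and changing one of them changes it by $O(1/n)$. By the bounded differences inequality, its eighth central moment is $O(n^{-4})$. This proves (8).

**Step 3: the marginal determines the weight.** By hypothesis, we may take $S\in Z_{\rho(\beta)}$ in (8). Thus $\Xi_\beta\ge e^{-O(n^2)}$ uniformly on $J$. Apply Lemma 3 with $x=n^{-1/3}$, and note that
$$\mathbb P_\beta(\Psi>n^{-1/3})\le e^{-N\beta n^{-1/3}}/\Xi_\beta .$$
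We find that, with $\mathbb P_\beta$-probability $1-e^{-\Omega(n^{8/3})}$,
$$\|h-\rho(\beta)\delta s\|=O(n^{-1/6})\qquad\text{and}\qquad\Psi(h)\le n^{-1/3}.\tag{9}$$
On this event $\tau(h)=\rho(\beta)^4+O(n^{-1/6})$, which stays away from $\pm1$ for large $n$. So (9) implies
$$\Lambda_{\rho(\beta)}(s)=O(n^{-1/24}).\tag{10}$$
It also gives, uniformly on $J$,
$$\mathbb E_\beta\big[2Q(\alpha,h)-1\big]=\rho(\beta)^4+O(n^{-1/6}).$$

The left side is continuous in $\beta$. For large $n$, the intermediate value theorem gives $\beta_n\in J$ at which it equals $2\theta-1=\rho^4$. Hence $P_n^{\alpha,\theta}=\mathbb P_{\beta_n}$, and
$$\rho(\beta_n)=\rho+O(n^{-1/6}).\tag{11}$$
The constant sequence $\beta_n=3w$ also satisfies (11). From now on we use only (11), so we treat both models at once.

**Step 4: selection.** Let $m$ be the maximum of $\operatorname{Ent}$ on $Z_\rho$, and take $S\in Z^*_\rho$. By (11), $\Lambda_{\rho(\beta_n)}(S)=O(n^{-1/6})$. So (8) gives
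$$\log\Xi_{\beta_n}\ge-\tbinom n2(\log2-m)-O(n^{5/3}).$$

Let $\mathcal F$ be a closed set of kernels disjoint from $Z_\rho^*$, and let $\mathcal F_\varepsilon=\mathcal F\cap\{|\Lambda_\rho|\le\varepsilon\}$. For some $\varepsilon>0$ we have $\operatorname{Ent}\le m-\varepsilon$ on $\mathcal F_\varepsilon$. Otherwise (G1) would produce a point of $\mathcal F\cap Z^*_\rho$. By Step 1 and (G2),
$$\mathbb P_{\beta_n}(s\in\mathcal F_\varepsilon)\le\frac{\mathbb P^0_{\beta_n}(s\in\mathcal F_\varepsilon)}{\Xi_{\beta_n}}\le\exp\Big(-\varepsilon\tbinom n2+o(n^2)\Big).$$
By (10) and (11), $\mathbb P_{\beta_n}(|\Lambda_\rho(s)|>\varepsilon)\to0$. Hence $\mathbb P_{\beta_n}(s\in\mathcal F)\to0$.

Every subsequence thus has a further subsequence along which the law of $s$ converges to a probability measure $\mu$ on $Z_\rho^*$. By exchangeability, (2), (3) and (9), along it we have
$$\mathbb E_{\beta_n}\prod_{e\in F}h(e)=\mathbb E_{\beta_n}t(F,h)+O(1/n)\longrightarrow\int t(F,A_{\rho,S})\,d\mu(S)$$
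for every $F$. These moments determine all query probabilities. By (2), the integrand depends only on the even densities of $S$, which gives the last assertion. $\square$

### 7.3 Proof of Lemma 4

We first remove the restriction to even graphs. We then encode $\mathcal P$ by local rules and enforce those rules. A finite list of equations between even polynomials can be combined into one by summing squares, so it suffices to give such a list. Statements about kernels hold almost everywhere.

**Step 1: frames.** Fix an integer $m$, and declare each index in $[m]$ to be *left* or *right*. Let $\mu=1/(m+m(m+1)/2)$. A kernel $S$ is *framed* if $[0,1]$ is partitioned into sets $D_i$ of measure $\mu$ and $O_i$ of measure $i\mu$, $i\in[m]$, such that, with $O=\bigcup_iO_i$:

- $S=1$ on $O\times O$ and on each $O_i\times D_i$;
- $S=0$ on $O_i\times D_k$ for $i\ne k$;
- $S=0$ on $D_i\times D_k$ when $i$ and $k$ are on the same side, including $i=k$.

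Between the left and right parts $D_i$ the kernel is arbitrary, and there we write $S=1-2K$ with $0\le K\le1$.

We claim that the switchings of framed kernels are the solutions of finitely many even equations. Consider the rooted triangle density $\Delta(x)=t_x(K_3,S)$. In a framed kernel,
$$\Delta=(i\mu)^2\ \text{ on }D_i,\qquad\Delta=|O|^2+2i\mu^2\ \text{ on }O_i .$$
These are $2m$ distinct positive rationals that do not depend on $K$. In particular, $t(K_3,S)$ is a positive rational constant $\kappa$.

Our first equation is $\int\prod_v(\Delta(x)-v)^2dx=0$, where $v$ runs over these $2m$ values. It partitions $[0,1]$ into level sets of $\Delta$, which we name $D_i$ and $O_i$. By interpolation, the indicator of each is a rational polynomial in $\Delta$. Attaching triangles at a vertex keeps a graph even. So we may now restrict each vertex of an even graph to a prescribed part, and still have an even polynomial. We require that:

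- the parts have the stated measures;
- the average of $S(x,y)S(y,z)S(x,z)$ is $1$ over $O^3$, and over each $D_i\times O_i\times O_i$;
- for each pair of parts $P,P'$ between which a framed kernel must vanish, the four-cycle density over $P\times P'\times P\times P'$ is $0$.

The condition on $O^3$ gives $S(x,y)=S(x,z)S(y,z)$, with all factors $\pm1$. Fixing a typical $z$ shows that a switching makes $S=1$ on $O\times O$. For $x\in D_i$, the condition on $D_i\times O_i\times O_i$ then says that $S(x,\cdot)$ is a constant sign on $O_i$. A further switching makes that sign $1$. A block with four-cycle density zero is zero. Conversely, framed kernels and their switchings satisfy all these equations. This proves the claim.

From now on, integrals over a part use its normalized measure. For $x\in D_i$ and $y\in D_k$ on opposite sides, every switching $S$ of a framed kernel satisfies
$$1-2K(x,y)=S(x,y)\int_{O_i}\int_{O_k}S(x,o)\,S(o,o')\,S(o',y)\,do'\,do .\tag{12}$$
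Consider the density in $K$ of a simple bipartite graph whose vertices are assigned to left and right parts. Substitute (12) for each edge, with new variables $o,o'$ each time. Each resulting graph is simple and is an edge-disjoint union of cycles, hence even. So every rational linear combination of such densities, with or without a root, is given by an even polynomial. We may therefore write the remaining equations in terms of $K$.

Finally,
$$\operatorname{Ent}(S)=\text{const}+2\mu^2\sum_{i\text{ left},\ k\text{ right}}\ \int_{D_i}\int_{D_k}\eta(1-2K).\tag{13}$$

**Step 2: arrays.** An *array* is a family of bits $M_k(i,j)$, with $k\in[q]$ and $i,j\in\mathbb N$. A *rule* forbids a finite conjunction of conditions $M_k(i+a,j+b)=e$, where $a,b\ge0$ and $e\in\{0,1\}$. It applies at all $(i,j)$, or only where $i=1$, or $j=1$, or both.

There is a fixed $q\ge5$ with the following property. For every effectively closed $\mathcal P$ there is a finite set of rules such that
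$$M\mapsto\big(M_1(\cdot,1),\dots,M_5(\cdot,1)\big)$$
is a bijection from the arrays obeying the rules onto $\mathcal P$.

Indeed, fix a deterministic universal machine with a single one-way infinite tape. It starts with five input tracks and a program track $1^p0^\infty$, and simulates $T_p$ with the input as oracle. Choose $p$ so that it halts exactly outside $\mathcal P$. Let the $q$ bits at $(i,j)$ encode tape cell $i$ at time $j$, including the state if the head is there, with the input bits first. Finitely many rules fix the first row apart from the input, since that part of the row is eventually constant. Finitely many further rules determine each entry from its neighbours in the previous row, and forbid the halting state. The number $q$ does not depend on $p$.

**Step 3: cells.** We use a frame with two left parts $X,X'$ and right parts
$$Y_0,\ Y_1,\dots,Y_q,\ Y_{\rm first},\ Y_{\rm next},\ Y_{\rm free}.$$
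Call $(X,Y_0)$ a *matched pair*, and likewise $(X',Y)$ for every right part $Y$. The matched pairs connect all these parts. Define
$$u(x)=\int_{Y_0}K(x,y)\,dy\ \text{ on the left},\qquad u(y)=\int_{X'}K(x,y)\,dx\ \text{ on the right}.$$
For parts $P,P'$ on opposite sides and a rational affine function $\chi$, consider the equations
$$\int_P\int_{P'}K(x,y)\big(u(y)-\chi(u(x))\big)^2dy\,dx=0,\qquad\int_P\Big(\int_{P'}K(x,y)\,dy-\chi(u(x))\Big)^2dx=0.\tag{14}$$
They say that $K(x,\cdot)$ is supported on the level set $\{u=\chi(u(x))\}$ of $P'$ and has integral $\chi(u(x))$. Since $K\le1$, that level set has measure at least $\chi(u(x))$. If equality holds, $K(x,\cdot)$ is its indicator.

Impose (14):

- with $\chi(u)=u$ for every matched pair, in both orders;
- with $\chi=1/2$ for $(X,Y_{\rm first})$;
- with $\chi(u)=u/2$ for $(X,Y_{\rm next})$.

Then $\{u=1/2\}$ has measure at least $1/2$ in $Y_{\rm first}$, and hence, through the matched pairs, in every left and right part. Suppose that $\{u=2^{-i}\}$ has positive measure in $X$. Then $\{u=2^{-i-1}\}$ has measure at least $2^{-i-1}$ in $Y_{\rm next}$, and hence in each of these parts. The lower bounds sum to $1$, so they are all equalities.

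Each part is thus divided into *cells* $\{u=2^{-i}\}$ of measure $2^{-i}$. Write $i(x)$ for the index of the cell of $x$. The function $K(x,y)$ is the indicator of $i(x)=i(y)$ on matched pairs, of $i(y)=1$ on $X\times Y_{\rm first}$, and of $i(y)=i(x)+1$ on $X\times Y_{\rm next}$. Conversely, such a $K$ satisfies all the instances of (14).

Now compose these indicators along paths with new inner variables. For any two parts on the same side and any $a\ge0$, we get a two-rooted density $\omega_a(x,x')\ge0$ that is positive exactly when $i(x')=i(x)+a$. Similarly, start from $\int_XK(x,y)\,dx$ on $Y_{\rm first}$ and move along matched pairs, multiplying by $2$ at each step. This expresses the indicator of the first cell of any part.

**Step 4: the rules.** For $k\in[q]$ require
$$\int_{X^2}\int_{Y_k^2}K(x,y)\big(1-K(x',y')\big)\,\omega_0(x,x')\,\omega_0(y,y')=0 .$$
This holds iff $K$ is identically $0$ or identically $1$ on the product of cell $i$ of $X$ and cell $j$ of $Y_k$, for all $i,j$. Call this bit $M_k(i,j)$.

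For each rule of Step 2, take base variables $x_0\in X$ and $y_0\in Y_0$. For each condition $M_k(i+a,j+b)=e$ in the rule, take new variables $x\in X$ and $y\in Y_k$, and form the factor
$$\omega_a(x_0,x)\,\omega_b(y_0,y)\cdot\begin{cases}K(x,y)&\text{if }e=1,\\1-K(x,y)&\text{if }e=0.\end{cases}$$
If the rule applies only at $i=1$ or $j=1$, include the indicator of the first cell for $x_0$ or $y_0$. Require the product of all factors to have integral zero. The integrand is nonnegative, so this holds iff $M$ obeys the rule.

Put $\xi_k(S)=M_k(\cdot,1)$ for $k\in[5]$. For $x\in X$, the function
$$m_k(x)=2\int_{Y_k}K(x,y)\,\mathbb 1_{\{i(y)=1\}}\,dy$$
equals $M_k(i(x),1)$. Hence $\int_Xm_k=\operatorname{val}(\xi_k(S))$. Let $V_k$ be the even polynomial that expresses this integral. It does not depend on $\mathcal P$.

**Step 5: the entropy.** Our last equation is
$$\int_X\int_{Y_{\rm free}}m_2(x)K(x,y)\,dy\,dx=0 .$$
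On $X\times Y_{\rm free}$ it forces $K=0$ where $m_2(x)=1$, and leaves $K$ arbitrary elsewhere.

Let $\Phi$ be the sum of the squares of all the equations. Every zero of $\Phi$ gives an array obeying the rules, and every such array is realized by a zero. So $S\mapsto\xi(S)$ maps onto $\mathcal P$, and (a) holds.

At a zero, $K$ takes only the values $0$ and $1$ outside $X\times Y_{\rm free}$. By (13),
$$\operatorname{Ent}(S)\le\text{const}+2\mu^2\big(1-\operatorname{val}(\xi_2(S))\big)\log2 .$$
Equality holds iff $K=1/2$ wherever it was left arbitrary. In that case $K$ is a function of the cell indices, and this function is determined by $\xi(S)$. The measures of the cells are fixed, so all even densities are determined. This proves (b).

For (c), take the rooted even polynomial that equals $u(x)$ on $X$ and $0$ elsewhere. $\square$

## 8 Related work

### 8.1 Maximum entropy and stepfunctions

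The variational description of constrained dense graphs rests on Chatterjee and Varadhan (2011). Radin et al. (2014) found stepfunction maximizers numerically, and Kenyon et al. (2017) proved this structure for edge and star constraints.

Alvarado et al. (2024) state a stepfunction theorem in higher arity, outside a null set of constraint values. Their constraints are built from linear hypergraphs, in which two edges share at most one vertex, and their limit objects have only vertex variables. The tetrahedron is not linear, so our formulas lie outside that setting. Theorem 2(c) shows that no such theorem holds for all quantifier-free formulas. Alvarado et al. (2026) treat symmetric binary relations. For MLNs whose weights are not rescaled with the domain size, see Koponen (2025).

### 8.2 Universality and undecidability

Hatami and Norine (2011) proved that linear inequalities between graph densities are undecidable. Cooper et al. (2018) embedded every graphon in a finitely forcible one, and an earlier version of their work simulated Turing machines inside graphons. Grzesik et al. (2020) gave density constraints for which no entropy maximizer is finitely forcible. Li and Liu (2026) bring Turing universality to hypergraph Turán problems. These results concern extremal problems or specially chosen density values. Theorem 2 concerns the Gibbs distributions, over a whole interval of marginals, and characterizes their limits.

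Section 7.3 owes much to this literature. Recognizing parts by a rooted density, writing constraints on labelled parts, and using cells of size $2^{-i}$ are techniques of Glebov et al. (2019) and Cooper et al. (2018). We adapt them to switching-invariant densities.

Characterizations by computability have precedents in symbolic dynamics and lattice models. Examples are the entropies of subshifts of finite type (Hochman & Meyerovitch, 2010) and zero-temperature limits of Gibbs measures (Gayral et al., 2023). The former also turn the frequency of a symbol into entropy by attaching free bits to it.

### 8.3 Other sources

The worlds $\delta s$ are the two-graphs of Seidel (1976), and the tetrahedron model is a mean-field relative of the gauge models of Wegner (1971). The passage from $g$ to $s^v$ in Section 7.1 is the cone argument for coboundary expansion (Linial & Meshulam, 2006). The partition in that section follows weak regularity (Frieze & Kannan, 1999) and the covering method of Chatterjee and Dembo (2016). Lemma 1 uses the fair coin of von Neumann (1951). The construction of $\Gamma$ is the limit lemma of Shoenfield (1959).

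## 9 Conclusions

For one symmetric ternary relation, we characterized the limiting query probabilities of a one-formula relational marginal problem, on compact intervals of marginals in $(\theta_0,1)$ and among functions bounded away from $0$ and $1$. They are exactly the limit computable functions. Hence no general algorithm performs inference in the infinite-domain limit, even when that limit is promised to exist. Block models also cannot describe the maximizers in general. For the formulas of Theorem 1, the limit is governed by two successive maximizations, first of the entropy of the triples and then of the entropy of a hidden graph.

The formulas in Theorem 2 are large and specially built. The conclusions persist when the marginal or the weight varies, but we do not claim that they persist when arbitrary further formulas are added with small weights. Whether such perturbations restore a finite block structure is a natural next question. Our argument needs a layer of pair variables below the observed relation, so it does not apply to languages with only binary relations.
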